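# Forward and Inverse Prediction in Manifold Regression: An Exponential Gap in Minimax Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold regression represents a non-one-to-one relation by a curve. Vertical slices give forward predictions, horizontal slices give inverse predictions, and the existing consistency theory treats the two symmetrically. This paper shows that their worst-case costs are exponentially far apart. Inputs are exact, and outputs carry Gaussian noise of fixed, known variance. The curve spans a fixed square at speed at most one, and its latent distribution is at least $1/\eta$ times Lebesgue measure, so $\eta$ bounds the domain volume. We determine the exact order of both minimax mean Hausdorff errors for large samples, uniformly in $\eta\ge20$. At a fixed small accuracy, forward prediction needs $\eta^{\Theta(\log\log\eta)}$ observations, and we find the exact constant in the exponent. Inverse prediction needs $\eta^{\Theta(\eta\log\eta)}$. The gap persists in parametric families: for trigonometric curves of degree $d$ with latent density within a factor of two of uniform, the sample sizes are $d^{\Theta(\log\log d)}$ and $d^{\Theta(d)}$.

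## 1 Introduction

A regression function assigns one output to each input, so it cannot describe a hysteresis loop or a spiral. For such non-one-to-one (noto) relations, Lin and Lin (2026) proposed *manifold regression*, in which
$$X_i=\psi_x(T_i),\qquad Y_i=\psi_y(T_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The latent states $T_i$ are i.i.d. and unobserved. The errors $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the states. Their Theorem 2 gives conditions for the consistency of the vertical slices of a fitted parametric curve, and their Corollary 1 treats horizontal slices by exchanging the coordinates. Their experiments score both tasks by mean Hausdorff error.

This work asks how far those two results can be made quantitative, by any estimator. Write
$$m=\frac{\log n}{\log\log n}.$$
For fixed, known $\sigma$ and the class of Section 3, whose domain volume is at most $\eta$, the minimax errors have the following orders.

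| Task | Minimax mean Hausdorff error | Sample size at fixed small accuracy |
|---|---|---|
| Forward | $\min\{1,\eta/m\}\cdot\min\{1,\log(\eta m)/m\}$ | $\eta^{\Theta(\log\log\eta)}$ |
| Inverse | $\min\{1,\eta\log m/m\}$ | $\eta^{\Theta(\eta\log\eta)}$ |

When $(\log\eta)/m\to\gamma\in(0,\infty)$, the forward error converges to $\max\{\frac12\tanh\gamma,\tanh^2(\gamma/2)\}$. Thus neither consistency result can be upgraded to a guarantee over this class with polynomial sample size.

The problem is related to support estimation under additive noise (Genovese et al., 2012; Brunel et al., 2021; Capitao-Miniconi et al., 2023). Those papers give logarithmic bounds, not exactly matching, for the ambient Hausdorff distance over a fixed class. That distance does not distinguish the two slicing directions. When the input is a function of the output, inverse prediction is an errors-in-variables problem, for which logarithmic rates go back to Fan and Truong (1993).

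The closest tools come from Gaussian mixtures. Wu and Yang (2020) established the Wasserstein rate $1/m$ for a bounded mixing distribution, and we use their moment estimates and moment-matching argument. Their passage to Hausdorff distance divides by the smallest mixing weight, whereas our forward bound pays only a logarithm. Aragam and Tai (2022) found a sample size of the form $(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}$ for a different task, learning two nonparametric mixture components.

The contributions here are the matching bounds for both slicing directions, the exact forward limit, and the parametric separation. The forward limit comes from an extremal problem for Green functions. The inverse rate rests on a geometric inequality for curves that avoid horizontal slits.

Section 2 exhibits the asymmetry on a Lissajous curve. Section 3 defines the risks and describes what the data reveal. Section 4 treats the two prediction problems, Section 5 studies trigonometric curves, and Section 6 concludes. Proofs are in Appendix A.

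## 2 An Illustrative Example

Let $T$ be uniform on $[0,2\pi]$, and consider the two curves
$$\Psi_\pm(t)=(\pm\cos dt,\ \cos t). \tag{2}$$
Every vertical slice of either curve is within Hausdorff distance $\pi/d$ of $[-1,1]$. For large $d$, forward prediction therefore needs no data. The horizontal slices are the single points $\pm\mathsf T_d(y)$, where $\mathsf T_d$ is the Chebyshev polynomial. Their mean distance is $\int_{-1}^1|\mathsf T_d|\to4/\pi$, so inverse prediction requires learning the sign.

Given $dT\equiv\varphi\pmod{2\pi}$, the latent state is uniform on $d$ equally spaced points. Averaging over these points integrates every trigonometric polynomial of degree below $d$ exactly. Hence the two models have the same input distribution and the same first $d-1$ conditional moments of the noiseless output. By Lemma 1 below, even $d^{d/2}$ observations cannot reliably distinguish them.

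This pair is only one instance. Comparing the two tasks fairly requires the worst case for each over the same class.

## 3 Manifold Regression Model

Let $\Psi=(\psi_x,\psi_y):[0,\eta^\star]\to[-1,1]^2$ be 1-Lipschitz, with each coordinate ranging over all of $[-1,1]$. Suppose that
$$\mathbb P(T\in A)\ge|A|/\eta\qquad\text{for all Borel }A\subset[0,\eta^\star].$$
This forces $2\le\eta^\star\le\eta$, and it holds for uniform $T$ whenever $\eta^\star\le\eta$. Let $\mathcal M_\eta$ be the set of resulting laws $\mu$ of $\Psi(T)$. The curve $\Gamma$ is the support of $\mu$, and its slices are
$$\mathcal F(x)=\{y:(x,y)\in\Gamma\},\qquad \mathcal G(y)=\{x:(x,y)\in\Gamma\}.$$
For an interval $I$, write $\mathcal F(I)=\bigcup_{x\in I}\mathcal F(x)$.

A predictor measurably assigns a nonempty compact subset of $[-1,1]$ to each sample and query. Its loss is the mean Hausdorff error
$$\bar d(\widehat{\mathcal F},\mathcal F)=\frac12\int_{-1}^1d_H\{\widehat{\mathcal F}(x),\mathcal F(x)\}\,dx.$$
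For a class $\mathcal C$, define
$$R_{\mathcal F}(n,\mathcal C)=\inf_{\widehat{\mathcal F}}\sup_{\mu\in\mathcal C}\mathbb E\,\bar d(\widehat{\mathcal F},\mathcal F),\qquad N_{\mathcal F}(\mathcal C,\delta)=\min\{n:R_{\mathcal F}(n,\mathcal C)\le\delta\}.$$
Define $R_{\mathcal G}$ and $N_{\mathcal G}$ in the same way. Both risks are nonincreasing in $n$, and the predictor $\{0\}$ shows that they are at most $1$.

Throughout, $\sigma>0$ is fixed and known, and $n$ exceeds a threshold that does not depend on $\eta$. We write $\|P\|$ for the maximum of $|P|$ on $[-1,1]$, and $|\kappa|$ for the total variation norm of a measure $\kappa$.

### 3.1 Indistinguishable Manifolds

Call two finite signed measures on the square *$k$-matched* if they give the same integral to $f(x)P(u)$ for every bounded Borel $f$ and every polynomial $P$ of degree at most $k$.

**Lemma 1.** *Fix $\alpha>0$. If two probability measures on the square are $k$-matched with $k\ge(1+\alpha)m$, then the laws of the corresponding noisy samples have total variation distance $o(1)$, uniformly in the two measures.*

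**Proposition 1.** *Fix $\alpha>0$ and let $k\ge(1+\alpha)m$. Let $\Gamma_0,\Gamma_1$ be intersecting smooth simple arcs in the square, each touching all four sides, with arclength measures $\lambda_0,\lambda_1$. Suppose that a positive measure $\omega$ is $k$-matched with a signed measure $\kappa$ on $\Gamma_0\cap\Gamma_1$, and that*
$$|\lambda_1-\lambda_0-\omega|\le n^{-2},\qquad |\lambda_0|+|\kappa|+1\le\eta.$$
*Then $R_{\mathcal F}(n,\mathcal M_\eta)\ge\{\frac12-o(1)\}\bar d(\mathcal F_0,\mathcal F_1)$, and likewise for $\mathcal G$.*

Proposition 1 says that an extra piece of curve is invisible if its conditional moments can be imitated by reweighting the rest.

### 3.2 A Moment Fit

Let $H_j(y)=\sigma^j\mathrm{He}_j(y/\sigma)$ be the scaled Hermite polynomials, so that $\mathbb EH_j(u+\varepsilon)=u^j$. For $P(u)=\sum_jc_ju^j$, put
$$\mu(I,P)=\int\mathbf 1_I(x)P(u)\,d\mu(x,u),\qquad \hat\mu(I,P)=\frac1n\sum_{i=1}^n\mathbf 1_I(X_i)\sum_jc_jH_j(Y_i).$$

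**Lemma 2.** *Fix $\alpha\in(0,1)$. With probability at least $1-n^{-\alpha/5}$,*
$$|\hat\mu(I,P)-\mu(I,P)|\le n^{-\alpha/4}\|P\|$$
*for all intervals $I$ and all $P$ of degree at most $(1-\alpha)m$.*

Let $D(\mu,\tilde\mu)$ be the supremum of $|\mu(I,P)-\tilde\mu(I,P)|$ over $\deg P\le m/2$, $\|P\|\le1$, and closed intervals $I$ with endpoints in $n^{-1}\mathbb Z$. This distance involves finitely many bounded moments, so every class has a finite $n^{-1/8}$-net. The *moment fit* is the element of such a net nearest to $\hat\mu$.

Call two models *close* if $D(\mu,\tilde\mu)\le3n^{-1/8}$. By Lemma 2, the moment fit is close to the truth with probability at least $1-n^{-1/10}$.

For $1/n\le w\le1$, let $I=I(x,w)$ be the smallest grid interval containing $[x-w,x+w]$. It lies in $[x-2w,x+2w]$. A model in $\mathcal M_\eta$ has mass at least $w/\eta$ within distance $w$ of each point of its curve. Hence, for close models, $(x,y)\in\Gamma$, and $P\ge0$ of degree at most $m/2$,
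$$\frac w\eta\min_{|u-y|\le w}P(u)\le\tilde\mu(I,1)\max_{\widetilde{\mathcal F}(I)}P+3n^{-1/8}\|P\|. \tag{3}$$

**Lemma 3.** *Let $20\le\eta\le e^m$, $w=(\eta m)^{-4}$ and $h=100\log(\eta m)/m$. Let $\mu,\tilde\mu\in\mathcal M_\eta$ be close, and let $(x,y)\in\Gamma$. If $0<a,b\le2$ and $(y-a,y+b)$ misses $\widetilde{\mathcal F}(I(x,w))$, then $ab<h^2$.*

## 4 Manifold Prediction

### 4.1 Forward Prediction

**Theorem 1.** *For all sufficiently large $n$, uniformly in $\eta\ge20$,*
$$R_{\mathcal F}(n,\mathcal M_\eta)\asymp\min\Big\{1,\frac\eta m\Big\}\min\Big\{1,\frac{\log(\eta m)}m\Big\}.$$

The first factor is the largest possible fraction of inputs with about $m$ branches. The second is the width of a gap in which one further branch can hide.

To find the exact limit, let $g_E$ be the Green function of the complement of $E$ with pole at infinity. Set $g_\varnothing=\infty$, and $\operatorname{artanh}r=\infty$ for $r\ge1$.

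**Lemma 4.** *Let $0<r<2$ and $|y|\le1$, and let $E_y$ be the closure of $[-1,1]\setminus[y-r,y+r]$. Then*
$$g_{E_y}(y)\ge\min\{\operatorname{artanh}r,\ 2\operatorname{artanh}\sqrt{r/2}\}.$$

**Theorem 2.** *If $n\to\infty$ and $(\log\eta)/m\to\gamma\in(0,\infty)$, then*
$$R_{\mathcal F}(n,\mathcal M_\eta)\to\Phi(\gamma):=\max\Big\{\tfrac12\tanh\gamma,\ \tanh^2(\gamma/2)\Big\}.$$

The limit does not depend on $\sigma$. Its two terms correspond to a branch hidden at the center of the output range and at its edge. A similar competition between interior and boundary gaps occurs in the pointwise Remez problem of Eichinger and Yuditskii (2020). They maximize polynomial growth at a fixed point, whereas Lemma 4 minimizes it at the center of a moving gap.

### 4.2 Inverse Prediction

A small vertical error can cause a large horizontal one. The next lemma limits how often this happens.

**Lemma 5.** *Let $\Lambda$ be the image of a 1-Lipschitz plane curve on $[0,L]$, with $L\ge2$. Let $(y_j)_{j\in\mathbb Z}$ be strictly increasing, and let $M\ge1$ be an integer. For each $j$ in a finite set, suppose that $x_j\in\mathbb R$ and $e_j\in(0,2]$ satisfy:*

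*(a) the slit $(x_j-e_j,x_j+e_j)\times\{y_j\}$ misses $\Lambda$;*

*(b) $\Lambda$ contains points $p_j,q_j$ with abscissae within $e_j/100$ of $x_j$, and with heights in $(y_{j-1},y_j)$ and $(y_j,y_{j+M})$, respectively.*

*Then $\sum_je_j\le CL\log(2M)$ for an absolute constant $C$.*

Counting the slits of each width separately would lose a factor equal to the number of scales. Lemma 5 avoids that loss because the curve comes near each slit from both sides, as the product bound in Lemma 3 guarantees.

**Theorem 3.** *For all sufficiently large $n$, uniformly in $\eta\ge20$,*
$$R_{\mathcal G}(n,\mathcal M_\eta)\asymp\min\Big\{1,\frac{\eta\log m}m\Big\}.$$

The asymmetry is present even for fixed $\eta$. The forward risk is then of order $(\log\log n)^3/(\log n)^2$, and the inverse risk is of order $(\log\log n)^2/\log n$.

**Corollary 1.** *As $\eta\to\infty$, for every fixed $\delta\in(0,1)$,*
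$$\log N_{\mathcal F}(\mathcal M_\eta,\delta)\sim\frac{\log\eta\,\log\log\eta}{\min\{\operatorname{artanh}2\delta,\ 2\operatorname{artanh}\sqrt\delta\}}.$$
*For every sufficiently small fixed $\delta>0$,*
$$\log N_{\mathcal G}(\mathcal M_\eta,\delta)\asymp\delta^{-1}\eta(\log\eta)^2.$$

## 5 Case Study: Trigonometric Curves

The lower bounds above use smooth injective curves, as Lin and Lin (2026) assume. However, these curves have sharp turns and very uneven latent distributions. This section shows that the separation also occurs in a standard parametric family with nearly uniform latent states.

Let $\mathcal T_d$ consist of the models in which $\psi_x,\psi_y$ are trigonometric polynomials of degree at most $d$ with range $[-1,1]$, and $T$ has a density on $[0,2\pi]$ between $1/(4\pi)$ and $1/\pi$. The curve has at most $4d+2$ parameters and need not be injective. The Lissajous curve studied by Lin and Lin is of this form with $d=4$.

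**Theorem 4.** *Fix $0<\delta\le1/20$. There are $c,C>0$ such that, for all sufficiently large $d$,*
$$d^{\,c\log\log d}\le N_{\mathcal F}(\mathcal T_d,\delta)\le d^{\,C\log\log d},\qquad d^{\,d/2}\le N_{\mathcal G}(\mathcal T_d,\delta)\le d^{\,500d}.$$

Thus no sample size polynomial in the number of parameters suffices for either task.

## 6 Conclusion

Forward and inverse prediction slice the same manifold, but their minimax costs differ. The data determine about $\log n/\log\log n$ conditional moments. At fixed small accuracy, vertical slices require a number of moments of order $\log\eta$, and horizontal slices require order $\eta\log\eta$.

These are worst-case statements, and they are compatible with fast estimation of a particular curve in a small family. The lower bounds remain valid when $\sigma$ is unknown. The upper bounds use $\sigma$, and the moment fit is not claimed to be computationally efficient. Adaptation to $\sigma$ and the exact inverse constant are not settled here.

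## A Supplementary Material

### A.1 Standard Facts

*Two-point bound.* Suppose two sample laws have total variation distance $o(1)$. By the triangle inequality, every predictor then has expected loss at least $\frac12-o(1)$ times the distance between the two targets, under one of the laws. This is Le Cam's method.

*Polynomial growth.* For a finite union $E$ of nondegenerate compact intervals and a real $y\notin E$,
$$g_E(y)=\sup\Big\{\frac{\log|P(y)|}{\deg P}:\ \deg P\ge1,\ \max_E|P|\le1\Big\} \tag{4}$$
(Ransford, 1995, Section 5.5). Taking real parts shows that real polynomials suffice. Also, $g_{Q^{-1}(E)}=(g_E\circ Q)/\deg Q$ for a polynomial $Q$. Since $g_{[-1,1]}(y)=\operatorname{arcosh}|y|$ for $|y|>1$,
$$\max_{|u|\le r}g_{[-1,-r]\cup[r,1]}(u)=\operatorname{artanh}r,\qquad g_{[-1,1-r]}(1)=2\operatorname{artanh}\sqrt{r/2}, \tag{5}$$
with the maximum attained at $u=0$.

We also use Markov's inequality $\|P'\|\le(\deg P)^2\|P\|$, and Bernstein's inequality $\|f'\|_p\le d\|f\|_p$, $p\in\{1,\infty\}$, for trigonometric polynomials of degree $d$ (Borwein and Erdélyi, 1995).

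*Counting branches.* If $\xi$ is real and 1-Lipschitz on $[0,L]$, Banach's indicatrix formula gives
$$\int\#\xi^{-1}(c)\,dc\le L. \tag{6}$$

*Thickened slices.* For a model in $\mathcal M_\eta$ and $v,\rho>0$,
$$\big|\{x:\text{some point of }\mathcal F([x-v,x+v])\text{ is farther than }\rho\text{ from }\mathcal F(x)\}\big|\le2v\lceil\eta/\rho\rceil. \tag{7}$$
To see this, cut the curve into $\lceil\eta/\rho\rceil$ arcs of diameter at most $\rho$. An exceptional $x$ lies outside the horizontal projection of some arc, but within $v$ of it. The same bound holds for $\mathcal G$.

### A.2 Proof of Lemma 1

We follow the moment-matching calculation of Wu and Yang (2020). The input laws agree. For almost every input, the two conditional laws of the noiseless output share $k$ moments. After centering at their common mean, they are supported in $[-2,2]$ and have variance at most $1$.

Let $p_0,p_1$ be their convolutions with the noise density $\phi$, and let $\Delta_j$ be the difference of their $j$th moments. Jensen's inequality gives $p_0\ge e^{-1/(2\sigma^2)}\phi$. The Hermite expansion then gives
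$$\int\frac{(p_1-p_0)^2}{p_0}\le e^{1/(2\sigma^2)}\sum_{j>k}\frac{\Delta_j^2}{\sigma^{2j}j!}\le e^{1/(2\sigma^2)}\sum_{j>k}\frac{4^{j+1}}{\sigma^{2j}j!}\le n^{-1-\alpha+o(1)}.$$
Here we used $m^m=n^{1-o(1)}$ and $C^m=n^{o(1)}$. Averaging over the input and taking the $n$-fold product gives chi-squared divergence $o(1)$. ∎

### A.3 Proof of Proposition 1

Pick $z\in\Gamma_0\cap\Gamma_1$ and put $c=\eta-|\lambda_0|-|\kappa^+|\ge1$. Define
$$\eta\mu_0=\lambda_0+\kappa^++c\delta_z,\qquad \eta\mu^\circ=\lambda_0+\omega+\kappa^-+c\delta_z,\qquad \eta\mu_1=\lambda_1+\kappa^-+c'\delta_z,$$
where $c'$ normalizes $\mu_1$. The first two are $k$-matched probability measures. Moreover, $|c'-c|\le n^{-2}$ and $|\mu_1-\mu^\circ|\le2n^{-2}$.

Since $\mu_i\ge\lambda_i/\eta$, parametrization by arclength places $\mu_0,\mu_1$ in $\mathcal M_\eta$. By Lemma 1, their sample laws have distance $o(1)$. Apply the two-point bound. ∎

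### A.4 Proof of Lemma 2

Let $k=\lfloor(1-\alpha)m\rfloor$. For $|u|\le1$,
$$\mathbb EH_j(u+\varepsilon)^2=\sum_i\binom ji^2u^{2(j-i)}\sigma^{2i}i!\le j!(1+\sigma)^{2j}.$$
Symmetrize, order the observations by input, and apply Doob's maximal inequality to the signed partial sums. This gives
$$\mathbb E\sup_I|\hat\mu(I,u^j)-\mu(I,u^j)|\le8(1+\sigma)^j\sqrt{j!/n}.$$
If $\deg P\le k$, then $|P|\le(1+\sqrt2)^k\|P\|$ on the unit circle by the Bernstein–Walsh inequality. Each coefficient of $P$ is therefore at most $3^k\|P\|$ in absolute value. Since $k!\le n^{1-\alpha}$, the expected supremum over $I$ and $\|P\|\le1$ is at most $n^{-\alpha/2+o(1)}$. Markov's probability inequality completes the proof. ∎

### A.5 Proof of Lemma 3

If $\min(a,b)<2w$, then $ab<4w<h^2$. Otherwise let $l=\lfloor m/8\rfloor$ and
$$P(u)=\mathsf T_l\Big(1+\tfrac14(u-y+a)(y+b-u)\Big)^2.$$
For $u\in[-1,1]$, the argument lies in $[-1,2]$. It lies in $[-1,1]$ when $u$ is outside the gap. Thus $P\le1$ on $\widetilde{\mathcal F}(I)$, and $\|P\|\le16^l=n^{o(1)}$.

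For $|u-y|\le w$, the argument is at least $1+ab/16$. Since $\mathsf T_l(1+z)\ge\frac12e^{l\sqrt z}$ for $0\le z\le1$, inequality (3) gives
$$\frac w{4\eta}e^{l\sqrt{ab}/2}\le2.$$
Hence $\sqrt{ab}\le(2/l)\log(8\eta/w)<h$. ∎

### A.6 Proof of Theorem 1

*Lower bound.* Let $k=\lceil(1+\alpha)m\rceil$. Take $(E,y_0)$ to be either $([-1,-r]\cup[r,1],\,0)$ or $([-1,1-r],\,1)$, and put $g=g_E(y_0)$. By (4), duality and Carathéodory's theorem, there are at most $k+2$ distinct points $y_j\in E$, $j\ge1$, and numbers $c_j$ such that
$$P(y_0)=\sum_{j\ge1}c_jP(y_j)\quad(\deg P\le k),\qquad\sum_j|c_j|\le e^{kg}. \tag{8}$$

Choose one more point $y_*\in E$. Let $\beta$ be a smooth unimodal bump with support $[-1,1]$ and maximum $1$. Set $\beta_j(u)=\beta\{(u-(1-\epsilon)y_j)/\epsilon\}$, including $j=0$ and $j=*$. For small $\epsilon$, these bumps have disjoint supports in $[-1,1]$. Given $0<a\le2$, let $\Gamma_0$ be the graph
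$$x=-1+2\beta_*(u)+a\sum_{j\ge1}\beta_j(u),\qquad |u|\le1.$$
Obtain $\Gamma_1$ by adding $a\beta_0(u)$ to the right side.

Let $\omega_j$ be arclength on the $j$th bump. These measures are vertical translates of each other, with mass at most $3a$. By (8), $\omega=\omega_0$ is $k$-matched with $\kappa=\sum_{j\ge1}c_j\omega_j$. Also, $|\lambda_1-\lambda_0-\omega|=2\epsilon$ and $|\lambda_0|\le6+2a(k+2)$.

For $-1<x<-1+a$, the two vertical slices are at distance at least $r-4\epsilon$. Taking $\epsilon$ small enough, Proposition 1 gives
$$R_{\mathcal F}(n,\mathcal M_\eta)\ge\{\tfrac14-o(1)\}ar\qquad\text{whenever}\qquad7+2a(k+2)+3ae^{kg}\le\eta. \tag{9}$$

Now use the first choice of $E$, with
$$\alpha=1,\qquad a=\min\Big\{1,\frac\eta{20m}\Big\},\qquad g=\frac{\log\max(\eta,m)}{2k},\qquad r=\tanh g.$$
Then $2a(k+2)\le\eta/4$ and $3ae^{kg}=o(\eta)$, uniformly in $\eta$. So (9) applies and gives the stated order.

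*Upper bound.* We may assume $\eta\le e^m$. We use the moment fit, so it suffices to compare two close models. Lemma 3 with $a=b=h$ places every point of $\mathcal F(x)$ within $h$ of $\widetilde{\mathcal F}(I(x,w))$; for $h>2$ this is trivial. Apply (7) with $v=2w$ and $\rho=m^{-2}$, and then exchange the models. Outside a set of measure $O(m^{-2})$,
$$d_H\{\mathcal F(x),\widetilde{\mathcal F}(x)\}\le h+m^{-2}. \tag{10}$$
This settles the case $\eta\ge m$.

Let $\eta<m$, and now put $w=n^{-1/20}$, $\rho=n^{-1/40}$ and $I=I(x,w)$. We have $\int\tilde\mu(I(x,w),1)\,dx\le4w$. Together with (7), this shows that, outside a set of measure $o(m^{-2})$, we have $\tilde\mu(I,1)\le w/\rho$ and $\widetilde{\mathcal F}(I)$ lies within $\rho$ of $\widetilde{\mathcal F}(x)$.

Take such an $x$, and suppose that $\widetilde{\mathcal F}(x)$ has $K\le m/200$ points. Apply (3) to $P(u)=\prod_{z\in\widetilde{\mathcal F}(x)}(u-z)^2$. If some $y\in\mathcal F(x)$ were at distance at least $2m^{-2}$ from $\widetilde{\mathcal F}(x)$, we would obtain
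$$\frac wm\,n^{-1/50}\le\frac w\eta\,m^{-4K}\le4^K(w\rho+3n^{-1/8})=w\,n^{-1/40+o(1)},$$
which is false. By symmetry, the error is at most $2m^{-2}$ at nonexceptional inputs where both slices have at most $m/200$ points.

By (6), the inputs with more points in either slice have measure at most $400\eta/m$. Using (10) on those inputs gives mean error $O(\eta h/m+m^{-2})$. The failure probability $n^{-1/10}$ is negligible. ∎

### A.7 Proof of Lemma 4

By symmetry, take $y\ge0$. If $y+r\ge1$, then $E_y\subset[y-2,y-r]$, and (5) gives the second term of the minimum as a lower bound. If $y=0$ and $r<1$, then (5) gives the first. It remains to treat $0<y<1-r$.

Define $c$ by $2\operatorname{artanh}c=\operatorname{artanh}(y-r)+\operatorname{artanh}(y+r)$. The right side increases with $r$, so $c\ge y$. The map $\tau(u)=(u-c)/(1-cu)$ sends $E_y$ to a symmetric set $E^*=[-1,-\rho]\cup[\rho,1]$. Both $v=\tau(y)$ and $z=\tau(\infty)=-1/c$ are nonpositive.

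Let $g^*$ be the Green function of the complement of $E^*$ in the Riemann sphere, so that $g_{E_y}(y)=g^*(v,z)$. The difference $g^*(\cdot,z)-g^*(\cdot,-z)$ is superharmonic in the left half of this domain and vanishes on the boundary of that half. Hence $g^*(v,z)\ge g^*(v,-z)$.

Let $W(\zeta)=\{(\zeta^2-\rho^2)/(\zeta^2-1)\}^{1/2}$, with positive real part off $E^*$. Comparing poles and boundary values gives
$$g^*(v,z)+g^*(v,-z)=\log\Big|\frac{W(z)+W(v)}{W(z)-W(v)}\Big|.$$
The rational function $W(\tau(u))^2$ is a constant multiple of $\{(u-y)^2-r^2\}/(u^2-1)$, because their zeros and poles agree. Thus $W(v)/W(z)=r/\sqrt{1-y^2}\in[r,1)$. It follows that $2g_{E_y}(y)\ge2\operatorname{artanh}r$. ∎

### A.8 Proof of Theorem 2

*Lower bound.* In (9), take $a=2$ and $g=\gamma/(1+2\alpha)$. The condition there holds for large $n$. By (5), the two choices of $E$ give $r=\tanh g$ and $r=2\tanh^2(g/2)$. Let $\alpha\downarrow0$.

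*The predictor.* Fix $r\in(2\Phi(\gamma),2)$ and $s>0$. By Lemma 4, there is $\gamma'>\gamma$ with $g_{E_y}(y)>\gamma'$ for all $y$. Choose $\alpha>0$ with $(1-2\alpha)\gamma'>\gamma$.

By (4), each $y$ has a real polynomial $A_y$ of some degree $d_y\ge1$ such that $|A_y|\le1$ on $E_y$, and $|A_y|>e^{\gamma'd_y}$ on an open interval $U_y$ with $y\in U_y\subset(y-s,y+s)$. Choose finitely many $y$ whose intervals cover $[-1,1]$, and put
$$P_y=A_y^{\,2\lfloor(1-2\alpha)m/(2d_y)\rfloor}.$$
For large $n$,
$$0\le P_y\le1\ \text{ on }E_y,\qquad P_y\ge2\eta m^2\ \text{ on }U_y,\qquad\|P_y\|=n^{o(1)}.$$

Fix a continuous partition of unity $(\chi_z)$ on $[-1,1]$, indexed by $Z$ points $z\in[-1,1]$, with $\chi_z=0$ outside $(z-s,z+s)$. Fix polynomials $Q_z$ with $\|Q_z-\chi_z\|\le1/(4Z)$.

Let $w=1/(\eta m)=n^{-o(1)}$ and $I=I(x,w)$. Call a chosen $y$ *active* if $\hat\mu(I,P_y)\ge wm^2$, and let $z(y)$ maximize $\hat\mu(I,Q_zP_y)$. Set
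$$\widehat{\mathcal F}(x)=\{(y+z(y))/2:\ y\text{ active}\},$$
or $\{0\}$ if no $y$ is active.

*Its error.* On the event of Lemma 2, all the estimates just used have error $o(w)$. As in Section A.6, for all $x$ outside a set of measure $o(1)$, we have $\mu(I,1)\le mw$, and $\mathcal F(I)$ lies within $s$ of $\mathcal F(x)$. Fix such an $x$.

For active $y$, consider the probability measure on $\mathcal F(I)$ given by $\nu(f)=\mu(I,fP_y)/\mu(I,P_y)$. It satisfies $\nu(E_y)=O(1/m)$. Some $z$ has $\nu(\chi_z)\ge1/Z$, so $\nu(\chi_{z(y)})\ge1/(2Z)-o(1)$. Hence some $u\in\mathcal F(I)$ has both $|u-z(y)|<s$ and $|u-y|\le r$. Thus $|y-z(y)|\le r+s$, and the reported midpoint is within $r/2+3s$ of $\mathcal F(x)$.

Conversely, let $u\in\mathcal F(x)$. For large $n$, some chosen $U_y$ contains $[u-w,u+w]$. Then $\mu(I,P_y)\ge2wm^2$, so $y$ is active and its midpoint is within $r/2+2s$ of $u$.

The worst-case risk is therefore at most $r/2+3s+o(1)$. Let $s\downarrow0$ and $r\downarrow2\Phi(\gamma)$. ∎

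### A.9 Proof of Lemma 5

Let $\xi(t)$ be the abscissa of the curve, and put $\mathsf n(c)=\#\xi^{-1}(c)$. Fix a visiting time for each marked point, and write $t_j$ for that of $p_j$. Round each $e_j$ down to a power of two. The abscissae in (b) are then within $e_j/50$ of $x_j$. Call $K_j=[x_j-e_j/8,x_j+e_j/8]$ the *core* of slit $j$.

*Step 1: separating scales.* Split the indices according to $\log_2e_j$ modulo $\lceil\log_2(4M)\rceil$. It suffices to bound the sum over one class by $CL$.

Within a class, discard $j$ if some $i$ has $|i-j|\le M$ and $e_i>e_j$. Then $e_j\le e_i/(4M)$, and each $i$ accounts for at most $2M$ discarded indices. At most half of the sum is lost. Surviving indices within $M$ of each other have equal widths.

*Step 2: stacked slits.* Call a survivor $j$ *stacked* if $K_j$ meets the core of a survivor $i\in[j-M,j)$. While $|t-t_j|<e_j/4$, the curve cannot get around slit $i$ or slit $j$. Its height therefore stays in $(y_i,y_j)\subset(y_{j-M},y_j)$.

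Suppose these time intervals overlap for two stacked indices $j<j'$. Then $j'-M<j$, so $e_j=e_{j'}$ and $|t_j-t_{j'}|<e_j/2$. In passing from $p_j$ to $p_{j'}$, the curve would cross slit $j$. The intervals are therefore disjoint, and the sum over stacked indices is at most $2(L+1)$.

Discard the stacked indices. If the cores of two remaining indices $i<j$ meet, then $j>i+M$. In that case both $q_i$ and $p_j$ lie strictly between the heights $y_i$ and $y_j$.

*Step 3: full slits.* The *arc* of $p_j$ or $q_j$ is the maximal subarc through its visiting time on which $\xi\in K_j$. Call $j$ *full* if both arcs project onto all of $K_j$.

Suppose that $i<j$ are full and $c\in K_i\cap K_j$. The shorter core lies within the horizontal range of both slits. The corresponding arc, that of $q_i$ or of $p_j$, is trapped between the two heights and meets the line $x=c$ there. Hence $c$ lies in at most $\mathsf n(c)+1$ full cores, and in none if $\mathsf n(c)=0$. By (6), the sum over full indices is at most $8L$.

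*Step 4: the remaining slits.* These fall into four types, according to which arc misses which end of the core. Consider the type in which the arc of $p_j$ misses the right end.

For $c\in(x_j-e_j/8,x_j-e_j/16)$, assign to $j$ the component of $\{t:\xi(t)>c\}$ containing $t_j$. On this component, $\xi\in K_j$. If $i<j$ received the same component, their cores would meet, and the curve would cross slit $i$ between $p_i$ and $p_j$. So the assignment is injective.

There are at most $\mathsf n(c)+1$ components, and the relevant $c$ lie in an interval of length $L+2$. Integration gives $\sum e_j/16\le2L+2$ for this type. For $q_j$ the argument is the same, with slit $j$ as the forbidden crossing. The two types involving the left end follow by reflection. ∎

### A.10 Proof of Theorem 3

*Lower bound.* Put
$$k=\lceil2m\rceil,\qquad K=\lfloor\min(\eta,m)/20\rfloor,\qquad s=\min\Big\{\frac12,\frac{K\log m}{4k}\Big\}.$$
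Then $s$ has the order claimed in the theorem.

The set $E=\{|u|\le\frac12:|\mathsf T_K(2u)|\ge s\}$ consists of intervals $[a_i,b_i]$, $i=0,\dots,K$, in increasing order. Its $K$ gaps have total length
$$\frac{\sin(K^{-1}\arcsin s)}{\sin(\pi/2K)}\in[s/2,\,2s].$$
Let $H$ be the union of the lower halves of the gaps, so that $s/4\le|H|\le s$.

By (5) and the pullback formula, $g_E\le K^{-1}\operatorname{artanh}s\le2s/K$ on $H$. Hence (4) gives $|\int_HP|\le s\sqrt m\max_E|P|$ whenever $\deg P\le k$. By the Hahn–Banach theorem, Lebesgue measure on $H$ has the same moments through order $k$ as a signed measure on $E$ of norm at most $s\sqrt m$.

Let $\Gamma_0$ climb the right side of the square from $(1,-1)$ to $(1,1)$. For each $i$, it makes a polygonal detour through
$$(1,a_i-2\epsilon),\ (-1,a_i-2\epsilon),\ (-1,b_i+\epsilon),\ (-1+\epsilon,b_i+\epsilon),\ (-1+\epsilon,a_i-\epsilon),\ (1,a_i-\epsilon).$$
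Define $\Gamma_1$ by replacing $b_i$ with $(b_i+a_{i+1})/2$ for $i<K$. Round every corner within distance $\epsilon/3$. For small $\epsilon$, both arcs are smooth and simple, both contain $\{-1,-1+\epsilon\}\times E$, and $|\lambda_0|\le4K+9$.

Let $\omega$ be length on $\{-1,-1+\epsilon\}\times H$. Then $|\lambda_1-\lambda_0-\omega|=O(K\epsilon)$. Placing the signed measure above on both vertical lines gives a measure $\kappa$ that is $k$-matched with $\omega$, with $|\kappa|\le2s\sqrt m=o(\eta)$. Since $4K+10\le0.7\eta$, Proposition 1 applies.

For $y\in H$ outside a set of length $O(K\epsilon)$, we have $\mathcal G_0(y)=\{1\}$ and $-1\in\mathcal G_1(y)$. Thus $\bar d(\mathcal G_0,\mathcal G_1)\ge s/5$ for small $\epsilon$.

*Upper bound.* We may assume $\eta\le m$. Again it suffices to compare two close models. Take $w,h$ from Lemma 3. Let $\Lambda$ be $\widetilde\Gamma$ together with the top and bottom sides of the square. Since $\widetilde\Gamma$ touches both sides, $\Lambda$ can be traced at speed at most one in time $\eta+8$.

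For $|y|<1$, put
$$e(y)=\max_{x\in\mathcal G(y)}\operatorname{dist}\{x,\widetilde{\mathcal G}(y)\},$$
and let $x(y)$ be the smallest maximizer. Heights with $e(y)<200w$ contribute at most $400w\le h$ to $\int e$.

For any other height, consider the points of $\Lambda$ with abscissa in $I(x(y),w)$. None has height $y$. Let $y-a$ and $y+b$ be their nearest heights below and above. Then $0<a,b\le2$, and Lemma 3 gives $ab<h^2$. By reflection, it suffices to treat the heights with $a\le b$.

For $l\ge0$, let $B_l$ be the set of these heights with $2^{-l-1}h<a\le2^{-l}h$. Put $\Delta=2^{1-l}h$. On $B_l$, we have $a<\Delta$ and $b<4^l\Delta$. Lemma 5 therefore applies, with $M=4^l$, to the points of $B_l$ in any arithmetic progression of step $\Delta$. Integrating over the offset of the progression gives
$$\int_{B_l}e(y)\,dy\le C\,2^{-l}(l+1)\,\eta h.$$
Sum over $l$ and exchange the models. The mean error is $O(\eta h)=O(\eta\log m/m)$. ∎

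### A.11 Proof of Corollary 1

If $\log n\sim A\log\eta\log\log\eta$, then $(\log\eta)/m\to1/A$, so the forward risk tends to $\Phi(1/A)$. The function $\Phi$ is continuous and strictly increasing, and $\Phi^{-1}(\delta)$ is the stated denominator.

If $\log n\sim A\eta(\log\eta)^2$, then $\eta\log m/m\to1/A$, so the inverse risk is of order $\min(1,1/A)$. Both claims follow from monotonicity in $n$. ∎

### A.12 Proof of Theorem 4

*Forward upper bound.* By Bernstein's inequality, the speed is at most $\sqrt2d$. Rescaling the latent coordinate gives $\mathcal T_d\subset\mathcal M_{18d}$. Apply Corollary 1.

*Forward lower bound.* Let $M\in\{d-1,d\}$ be even, and set
$$Q(t)=\frac{\cos t-1}2+\Big\{\frac{\sin(Mt/2)}{M\sin(t/2)}\Big\}^2,\qquad\Psi_\pm(t)=(\pm\cos Mt,\ Q(t)).$$
Then $Q$ has range $[-1,1]$. Its second term is a multiple of the Fejér kernel, with integral $2\pi/M$. Bernstein's inequality in $L^1$ therefore bounds the total variation of $Q$ by $9$.

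Let $A(P)$ be the mean of $P\circ Q$ over $[0,2\pi]$. Let $A_\varphi(P)$ be its mean over the $M$ points $(\varphi+2\pi j)/M$. The error bound for Riemann sums and Markov's inequality give
$$|A(P)-A_\varphi(P)|\le9(\deg P)^2\|P\|/M. \tag{11}$$

For large $d$, we have $|Q'|\le1$ on $[\pi/2,\pi]$, and $Q$ covers $[-1,-\frac12]$ there. Expanding in Legendre polynomials on the latter interval and using (4) gives an absolute constant $C_1$ such that
$$A(P^2)\ge\frac1{2\pi}\int_{-1}^{-1/2}P^2\ge e^{-C_1k}\|P\|^2\qquad(\deg P\le k,\ k\ge1).$$
Take $k=\lfloor(\log d)/(2C_1)\rfloor$. By (11), $A_\varphi(P^2)\ge\frac12e^{-C_1k}\|P\|^2$. So there is a unique polynomial $V_\varphi$ of degree at most $k$, continuous and periodic in $\varphi$, with
$$A_\varphi(V_\varphi P)=A(P)-A_\varphi(P)\qquad(\deg P\le k).$$
Choosing $P=V_\varphi$ gives $\|V_\varphi\|\le18k^2e^{C_1k}/M\le\frac12$.

Give $T$ the density $\{1+V_{Mt}(Q(t))\}/(2\pi)$. It satisfies the required bounds, and the choice $P=1$ shows that it integrates to one. For $\deg P\le k$,
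$$\mathbb E\{f(\pm\cos MT)P(Q(T))\}=\frac{A(P)}{2\pi}\int_0^{2\pi}f(\cos\varphi)\,d\varphi.$$
The two models are thus $k$-matched.

At $x=\cos\varphi$, $0\le\varphi\le\pi$, the highest point of the slice of $\Psi_+$ is $Q(\varphi/M)$. This converges uniformly to $\{\sin(\varphi/2)/(\varphi/2)\}^2$. The limit is at least $9/\pi^2$ for $x\ge\frac12$, and at most $27/(4\pi^2)$ for $x\le-\frac12$. Since $\Psi_-$ is the mirror image,
$$\bar d(\mathcal F_+,\mathcal F_-)\ge\frac9{8\pi^2}-o(1)>0.11.$$
For $n=\lfloor d^{c\log\log d}\rfloor$ with $c$ small, we have $2m\le k$. By Lemma 1, the risk then exceeds $1/20$.

*Inverse lower bound.* The models (2) are $(d-1)$-matched. For $n=\lfloor d^{d/2}\rfloor$, we have $m\sim d/2$, so the risk is at least $2/\pi-o(1)$.

*Inverse upper bound.* Take $n=d^{500d}$, $w=n^{-1/16}$ and $v=d^{-3}$, and use the moment fit over $\mathcal T_d$. We show that, for close models, every $(x,y)\in\Gamma$ is within $v$ of $\widetilde\Gamma$ in the maximum norm.

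Factor $f=\tilde\psi_x-x$ as $|f(t)|=c\prod_j|e^{it}-r_je^{it_j}|$, with at most $2d$ factors and $r_j>0$. Since $\max|f|\ge1$, we have $c\prod_j(1+r_j)\ge1$. Each factor is at least $(1+r_j)|\sin\{(t-t_j)/2\}|$. Bernstein's inequality now gives
$$\prod_j\|\widetilde\Psi(t)-\widetilde\Psi(t_j)\|_\infty\le(\pi d)^{2d}|f(t)|. \tag{12}$$

Suppose that $(x,y)$ is farther than $v$ from $\widetilde\Gamma$. Put
$$J=\{j:|\tilde\psi_y(t_j)-y|\ge v\},\qquad P(u)=\prod_{j\in J}\{u-\tilde\psi_y(t_j)\}^2.$$
Then $\deg P\le4d\le m/2$ and $\|P\|\le2^{4d}$.

For $j\notin J$, we have $|\tilde\psi_x(t_j)-x|\ge v$. If $\tilde\psi_x(t)\in I(x,w)$, then $|f(t)|\le2w$, and the factors of (12) with $j\notin J$ are at least $v/2$. Therefore $P\le4w^2(2\pi d/v)^{4d}$ on $\widetilde{\mathcal F}(I)$. Inequality (3) yields
$$\frac w{18d}\Big(\frac v2\Big)^{4d}\le7w^2\Big(\frac{2\pi d}v\Big)^{4d}.$$
This requires $w\ge d^{-(28+o(1))d}$, contradicting $w=d^{-31.25d}$.

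Finally, apply (7) to horizontal slices with this $v$ and $\rho=1/d$, and exchange the models. The inverse risk is $O(1/d)$. ∎
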